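# The Sharp Error of an Inverse-Square Initialization Method for Real Phase Retrieval with Log-Concave Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a spectral initializer that keeps the $Ln$ smallest of $m$ phaseless measurements of a signal in $\mathbb R^n$ and weights each by its inverse square. The signal is fixed, the measurements are noiseless, and the measuring vectors are independent samples from an arbitrary isotropic log-concave distribution. We prove that, with high probability, the error is $(1\pm\eta)\,n/(\pi f_0m)$, where $f_0$ is the density at zero of a measuring vector projected on the signal direction. This holds once $L$ is large in terms of $\eta$, and $m/n$ is large in terms of $L$ and $\eta$. For Gaussian vectors the constant is $\sqrt{2/\pi}$. In the Gaussian case, with $m/n$ large and $m\le e^{\sqrt n}$, we also prove that no weights computed from the measurements give a smaller constant, even if they are signed, unbounded and dependent on the dimension.

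**Keywords:** phase retrieval; spectral method; log-concave distribution; non-asymptotic error bound

## 1. Introduction

In real, noiseless phase retrieval one seeks $x_0\in\mathbb R^n$, up to sign, from
$$b_i=|\langle a_i,x_0\rangle|,\qquad i=1,\dots,m. \tag{1}$$
Many non-convex solvers need a starting point near $x_0$ [2–4]. The usual choice is an extreme eigenvector of a *spectral matrix*
$$M_w=\sum_{i=1}^m w_i\,a_ia_i^{\mathrm T}, \tag{2}$$
whose weights are computed from $b=(b_1,\dots,b_m)$. We ask how accurate such an eigenvector can be at finite $m$ and $n$, and whether that accuracy requires Gaussian measuring vectors.

### 1.1. Prior Art

The null vector method of Chen, Fannjiang and Liu [5] and the orthogonality-promoting method [6] exploit the vectors that are nearly orthogonal to the signal. The maximal correlation method [7] uses the largest measurements.

Luo, Lin and Wang [1] combined the two approaches. For real Gaussian vectors, their Theorem 6 bounds the squared error by a quantity of order at least $T_1n/m^2$, where $T_1>n$ is the number of small measurements used. Its failure probability contains the term $\exp(-T_1^2/(50m))$, so the theorem is informative only when $T_1\gtrsim\sqrt m$.

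The sharpest Gaussian results are asymptotic. Lu and Li [8] and Mondelli and Montanari [9] computed the limiting error for a fixed bounded weight function as $n\to\infty$ with $m/n\to\alpha$. Luo, Alghamdi and Lu [10] optimized over these functions. In the real noiseless model, their optimal value $\beta_\alpha$ of the squared tangent of the angular error solves
$$\mathbb E\,\frac{\beta_\alpha(s^2-1)^2}{\beta_\alpha+s^2}=\frac1\alpha,\qquad s\sim\mathcal N(0,1).$$
Hence $\beta_\alpha\sim 2/(\pi\alpha^2)$ as $\alpha\to\infty$. The formally optimal weight $1-b_i^{-2}$ of [9,10] is unbounded and lies outside the class they analyze. Our inverse-square weights come from these two papers.

For other ensembles, Maillard et al. [11] conjecture optimal spectral methods under rotational invariance. Duchi and Ruan [12] analyze a small-measurement initializer for non-Gaussian vectors, under conditions on their conditional second moments. We know of no earlier sharp error formula for general log-concave vectors.

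### 1.2. This Work

We use the weights $b_i^{-2}$ on the $Ln$ smallest measurements. For a fixed signal, large $L$ and sufficiently large $m/n$, Theorem 1 gives three results.

1. For **every isotropic log-concave distribution**, the error is $(1\pm\eta)n/(\pi f_0m)$ with high probability. We assume neither symmetry, nor independent coordinates, nor flatness of the signal.
2. For Gaussian vectors, this holds with failure probability $Ce^{-cn}$, however large $m$ is.
3. For Gaussian vectors and $m\le e^{\sqrt n}$, no simple extreme eigenvalue of a matrix (2) has an eigenvector with a better constant, for **arbitrary** weights $w_i(b)$.

The Gaussian constant agrees with the large-$\alpha$ limit in [10], and the third result shows that it cannot be lowered. What is new relative to [10] is the removal of Gaussianity from the error formula, its validity at finite sizes, and a lower bound without restrictions on the weights.

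### 1.3. Article Organization and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. A random vector is *isotropic* if it has mean zero and identity covariance. The angle between the lines spanned by an estimate and by $x_0$ is $\theta$. For unit vectors, the distance up to sign is $2\sin(\theta/2)\le\tan\theta$. We put $\alpha=m/n$.

The constants $C_0,c_0$ and those in $O(\cdot)$ are absolute. The constants $C,c$ may depend on $L$ and on accuracy parameters, but never on $m$, $n$, the distribution or the signal. All may change from line to line.

Section 2 defines the method, Section 3 proves the main result, and Section 4 gives examples. The two longer auxiliary proofs are in the appendices.

## 2. The Formulation of the Inverse-Square Initialization Method

Let $a_1,\dots,a_m$ be independent copies of an isotropic vector $a$ with a log-concave density. The method is invariant under scaling of $b$, so we take $\|x_0\|=1$. Let $f_0$ be the value at zero of the log-concave density of $\langle a,x_0\rangle$.

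Order the measurements so that $b_1\le\dots\le b_m$. Fix an integer $L$, put $T=Ln<m$, and define
$$\tilde x=\arg\min_{\|z\|=1}\sum_{i=1}^{T}\frac{\langle a_i,z\rangle^2}{b_i^2}. \tag{3}$$

The null vector method treats each equation $\langle a_i,z\rangle\approx0$ as equally reliable. At $z=x_0$, however, the error in this equation has the known size $b_i$, which suggests the weight $b_i^{-2}$.

Restricting to small measurements has a second purpose. The retained vectors lie in a thin slab around $x_0^\perp$, across which the low-order moments of a log-concave law barely change. This suppresses the bias caused by non-Gaussianity.

> **Algorithm 1: The inverse-square initialization method.**
>
> **Input:** sorted measurements $b_i$, the corresponding vectors $a_i$, and an integer $L$.
>
> 1. Form $M=\sum_{i=1}^{Ln}b_i^{-2}a_ia_i^{\mathrm T}$.
> 2. Compute a unit eigenvector $\tilde x$ for the smallest eigenvalue of $M$.
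>
> **Output:** $\tilde x$.

For $L\ge2$, define $\tau_L>0$ and $K_L$ by
$$L\int_0^1\frac{\tau_L}{\tau_L+u^2}\,du=1,\qquad K_L=\frac\pi2L\sqrt{\tau_L}. \tag{4}$$
With $z=\sqrt{\tau_L}$, the equation reads $Lz\arctan(1/z)=1$. Its left side is increasing, so $z\le1$ and then $z\le4/(\pi L)$. Since $K_L-1=\arctan z/\arctan(1/z)\le4z/\pi$, we get
$$1\le K_L\le1+2/L. \tag{5}$$

## 3. Theoretical Analysis

Choose orthonormal coordinates with $x_0=e_1$, and write $a=(s,d)\in\mathbb R\times\mathbb R^{n-1}$. Condition on $t=b_{T+1}$. The $T$ retained vectors, in their original order, are then independent samples from the law of $a$ conditioned on $|s|\le t$. Write them as $(tu_i,d_i)$, with $u_i\in[-1,1]$, and set
$$z_i=\frac{d_i}{u_i},\qquad E=\sum_{i=1}^Tz_i,\qquad G=\sum_{i=1}^Tz_iz_i^{\mathrm T},\qquad G_i=G-z_iz_i^{\mathrm T}.$$
Then
$$M=\begin{bmatrix}T&E^{\mathrm T}/t\\ E/t&G/t^2\end{bmatrix}. \tag{6}$$

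The argument has three steps:

1. Locate $t$ and show that $\|G^{-1}E\|^2\approx\operatorname{tr}G^{-1}\approx\tau_L$ (Section 3.1).
2. Show that $\tan\theta\approx t\|G^{-1}E\|$ (Section 3.2).
3. Bound the error of all other weights from below in the Gaussian case (Section 3.3).

Call an event *likely* if it fails with probability at most $C\exp(-c\sqrt{n/\log n})$, and at most $Ce^{-cn}$ when $a$ is Gaussian. An intersection of $Cn$ likely events is likely. We may assume that $n$ is large, since otherwise the probability bounds become trivial after $C$ is increased. "For small $t$" means for $t$ below a constant that depends only on $L$ and $\varepsilon$.

We use the following form of the Hanson–Wright inequality [13, Theorem 2.1]. If $N$ is a fixed matrix and $\sigma$ has independent uniform signs or standard Gaussians as entries, then
$$\Pr\big(\big|\|N\sigma\|-\|N\|_F\big|>r\big)\le2\exp(-c_0r^2/\|N\|^2). \tag{7}$$

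### 3.1. Analysis of the Blocks of the Spectral Matrix

#### 3.1.1. The Slab and Its Width

Log-concavity enters only through the next lemma, which is proved in Appendix A.

**Lemma 1.** *Let $0<t\le1/72$, let $(u,d)$ have the law of $(s/t,d)$ conditioned on $|s|\le t$, and let $v\in\mathbb R^{n-1}$ be a unit vector.*

1. *We have $c_0\le f_0\le C_0$ and $\Pr(|s|\le t)=2f_0t(1+O(t))$. The density of $u$ on $[-1,1]$ is $\frac12+O(t)$.*
2. *The density of $v^{\mathrm T}d$ at $y$ is at most $C_0e^{-c_0|y|}$.*
3. *If $\psi$ is bounded and odd, and $|\psi(u)|\le1/|u|$, then $|\mathbb E\,\psi(u)v^{\mathrm T}d|\le C_0t$.*
4. *For fixed $\varepsilon>0$ and $0\preceq Q\preceq I$, the event $|d^{\mathrm T}Qd-\operatorname{tr}Q|\le\varepsilon n$ is likely, uniformly in $t$ and $Q$.*

**Lemma 2.** *Let $t_*=T/(2f_0m)$ and $0<\varepsilon<1$. If $m\ge Cn$, then $|t/t_*-1|\le\varepsilon$ with probability at least $1-Ce^{-cn}$.*

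**Proof.** By Lemma 1(1), the number of measurements below $(1\pm\varepsilon)t_*$ is binomial with mean $(1\pm\varepsilon)T(1+O(t_*))$. Since $t_*=O(L/\alpha)$, Chernoff's inequality gives the claim for large $\alpha$. ∎

In the rest of Section 3.1, probabilities are conditional on $t\le1/72$.

#### 3.1.2. Lower Bound of the Smallest Eigenvalue of $G$

We use the small-ball argument of [14].

**Lemma 3.** *There is an absolute integer $L_0\ge2$ such that, for $L\ge L_0$, with probability at least $1-e^{-T/32}$,*
$$G\succeq G_i\succeq nI\qquad\text{for all }i. \tag{8}$$

**Proof.** By Lemma 1(2), $\Pr(|v^{\mathrm T}d|\ge c_0)\ge3/4$ for every unit $v$. This event is a disjoint union of two half-spaces. By the VC bound [15, Theorem 8.3.23], the largest deviation of its empirical frequency from its probability, over all $v$, has expectation $O(\sqrt{n/T})$. This is at most $1/8$ for large $L_0$.

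By the bounded differences inequality, with probability at least $1-e^{-T/32}$, every unit $v$ therefore satisfies $|v^{\mathrm T}d_j|\ge c_0$ for at least $T/2$ indices $j$. Since $|u_j|\le1$, we get $v^{\mathrm T}G_iv\ge c_0^2(T/2-1)\ge n$ for large $L_0$. ∎

#### 3.1.3. The Trace of $G^{-1}$

The next two lemmas use the leave-one-out technique of Marchenko–Pastur theory; see [16] for its application to log-concave vectors.

**Lemma 4.** *Fix $L\ge L_0$ and $0<\varepsilon<\tau_L$. For small $t$, the event $|\operatorname{tr}G^{-1}-\tau_L|\le3\varepsilon$ is likely.*

**Proof.** Work on the event (8), and let $q_i=d_i^{\mathrm T}G_i^{-1}d_i$. The Sherman–Morrison formula gives
$$n-1=\sum_iz_i^{\mathrm T}G^{-1}z_i=\sum_i\frac{q_i}{q_i+u_i^2}. \tag{9}$$
The matrix $G_i$ is independent of $d_i$. Applying Lemma 1(4) to $Q=nG_i^{-1}$ whenever $G_i\succeq nI$, we find it likely that $|q_i-\operatorname{tr}G_i^{-1}|\le\varepsilon$ for all $i$.

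The matrix $G_i^{-1}-G^{-1}$ has rank at most one and lies between $0$ and $I/n$. Hence $|q_i-\operatorname{tr}G^{-1}|\le2\varepsilon$ for all $i$.

For small $t$, Lemma 1(1), definition (4) and Hoeffding's inequality make it likely that
$$\sum_i\frac{\tau_L-\varepsilon}{\tau_L-\varepsilon+u_i^2}<n-1<\sum_i\frac{\tau_L+\varepsilon}{\tau_L+\varepsilon+u_i^2}.$$
By (9), some $q_i$ exceeds $\tau_L-\varepsilon$, and some $q_j$ is less than $\tau_L+\varepsilon$. The claim follows. ∎

#### 3.1.4. The Norm of $G^{-1}E$

For a general log-concave law, the sign of $u_i$ is not independent of $d_i$. Moreover, $z_i$ has no finite first moment. The next lemma shows that the cross terms in $\|G^{-1}E\|^2$ nevertheless cancel.

**Lemma 5.** *Fix $L\ge L_0$ and $0<\varepsilon\le1/2$. For small $t$,*
$$\big|\,\|G^{-1}E\|^2-\operatorname{tr}G^{-1}\big|\le14\varepsilon$$
*with probability at least $1-Ce^{-n^{1/7}}$. For Gaussian vectors, the probability is at least $1-Ce^{-cn}$.*

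**Proof.** In the Gaussian case, the signs $\sigma_i$ of the $u_i$ are independent of all $(|u_j|,d_j)$. Conditionally on the latter, $G^{-1}E=N\sigma$ with $NN^{\mathrm T}=G^{-1}$. On the event (8) we have $\|N\|^2\le1/n$ and $\|N\|_F\le1$, so (7) applies.

For the general case, fix $\mu\in\{\varepsilon n,2\varepsilon n\}$. Put $R=(G+\mu I)^{-1}$ and
$$Y(\mu)=E^{\mathrm T}RE-\operatorname{tr}(GR)=\sum_{i\ne j}z_i^{\mathrm T}Rz_j.$$
We will show that $|Y(\mu)|\le\varepsilon^2n$ with probability at least $1-e^{-n^{1/7}}$. Define
$$R_i=(G_i+\mu I)^{-1},\quad y_i=R_i(E-z_i),\quad \xi_i=d_i^{\mathrm T}y_i,\quad r_i=d_i^{\mathrm T}R_id_i,\quad \rho_i=\operatorname{tr}R_i.$$

The matrix $(z_i^{\mathrm T}Rz_j)_{i,j}$ lies between $0$ and $I$, so $0\le E^{\mathrm T}RE\le T$. The same holds with row $i$ removed. Since $R_i^2\preceq R_i/\mu$, it follows that $\|y_i\|^2\le T/\mu\le L/\varepsilon$. As $y_i$ is independent of row $i$, Lemma 1(2) gives
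$$\|\xi_i\|_{L^p}\le Cp\qquad(p\ge1). \tag{10}$$

Let $\rho=\tau_L/4$, let $0<\delta\le\rho/2$ be a constant to be chosen, and set
$$\mathcal A_i=\{\rho_i\ge\rho,\ |r_i-\rho_i|\le\delta\}.$$
This event is likely. Indeed, (8) implies $\rho_i\ge\operatorname{tr}R\ge\frac12\operatorname{tr}G^{-1}$, which Lemma 4 bounds from below. The second condition follows from Lemma 1(4) with $Q=\mu R_i$.

*Step 1: the mean of $Y$.* By Sherman–Morrison, $Y=\sum_iZ_i$, where
$$Z_i=z_i^{\mathrm T}R(E-z_i)=\frac{u_i\xi_i}{u_i^2+r_i},\qquad |Z_i|\le\sqrt T.$$
Compare $Z_i$ with
$$Z_i'=\mathbf 1_{\{\rho_i\ge\rho\}}\frac{u_i\xi_i}{u_i^2+\rho_i}.$$
Conditioning on the other rows and applying Lemma 1(3) gives $|\mathbb EZ_i'|\le Ct$.

On $\mathcal A_i$ we have $|Z_i-Z_i'|\le2\delta|\xi_i|/\rho^2$. By Cauchy–Schwarz and (10), the complement contributes at most $(\sqrt T+C)\Pr(\mathcal A_i^c)^{1/2}$ to $\mathbb E|Z_i-Z_i'|$. Thus
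$$|\mathbb EY|\le T\Big(Ct+C\delta+(\sqrt T+C)\Pr(\mathcal A_1^c)^{1/2}\Big),$$
with $C$ independent of $\delta$. Taking $\delta$ and $t$ small and $n$ large gives $|\mathbb EY|\le\varepsilon^2n/2$.

*Step 2: the fluctuation of $Y$.* Let $Y_i$ be $Y$ computed without row $i$. Sherman–Morrison gives
$$E^{\mathrm T}RE-(E-z_i)^{\mathrm T}R_i(E-z_i)=\frac{r_i+2u_i\xi_i-\xi_i^2}{u_i^2+r_i}.$$
Removing a row changes $\operatorname{tr}(GR)=n-1-\mu\operatorname{tr}R$ by at most $1$. Hence $|Y-Y_i|\le C(1+\xi_i^2)$ on $\mathcal A_i$, and $|Y-Y_i|\le T+1$ always. For $p=n^{1/7}$, (10) gives
$$\|Y-Y_i\|_{L^p}\le Cp^2+(T+1)\Pr(\mathcal A_i^c)^{1/p}\le Cp^2.$$

Let $\mathbb E_i$ denote expectation given the first $i$ rows. The martingale differences of $Y$ are $\Delta_i=(\mathbb E_i-\mathbb E_{i-1})(Y-Y_i)$. Burkholder's inequality [17] and Minkowski's inequality yield
$$\|Y-\mathbb EY\|_{L^p}\le(p-1)\Big(\sum_i\|\Delta_i\|_{L^p}^2\Big)^{1/2}\le Cp^3\sqrt n=Cn^{13/14}.$$
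By Markov's inequality, $|Y-\mathbb EY|\le\varepsilon^2n/2$ with probability at least $1-e^{-p}$ for large $n$.

*Step 3: removing $\mu$.* Let $S=(G+\varepsilon nI)^{-1}(G+2\varepsilon nI)^{-1}$. The resolvent identity gives
$$Y(\varepsilon n)-Y(2\varepsilon n)=\varepsilon n\big(E^{\mathrm T}SE-\operatorname{tr}(GS)\big),$$
so $|E^{\mathrm T}SE-\operatorname{tr}(GS)|\le2\varepsilon$. On the event (8), we have $(1+2\varepsilon)^{-2}G^{-2}\preceq S\preceq G^{-2}$. Therefore
$$(1+2\varepsilon)^{-2}\operatorname{tr}G^{-1}-2\varepsilon\le\|G^{-1}E\|^2\le(1+2\varepsilon)^2(\operatorname{tr}G^{-1}+2\varepsilon).$$
Since $\operatorname{tr}G^{-1}\le1$, the lemma follows. ∎

### 3.2. Computing the Error of the Eigenvector

**Lemma 6.** *Suppose that (8) holds and $Lt^2<1$. Then the smallest eigenvalue of $M$ is simple, $\|G^{-1}E\|^2\le L$, and*
$$t\|G^{-1}E\|\le\tan\theta\le\frac{t\|G^{-1}E\|}{1-Lt^2}.$$

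**Proof.** By (6), the smallest eigenvalue satisfies $0\le\lambda\le T<\lambda_{\min}(G/t^2)$. By interlacing it is simple, and its eigenvector has a nonzero first coordinate. Normalize the eigenvector as $(1,v)$, so that $\tan\theta=\|v\|$. The second block row gives
$$v=-t\,(I-\lambda t^2G^{-1})^{-1}G^{-1}E,\qquad 0\preceq\lambda t^2G^{-1}\preceq Lt^2I.$$
This proves the two-sided bound. Finally, $\|G^{-1}E\|^2\le E^{\mathrm T}G^{-1}E/n\le T/n=L$. ∎

### 3.3. A Lower Bound for Arbitrary Weights

A *weight rule* is any measurable map $b\mapsto w(b)\in\mathbb R^m$. It may depend on $m$ and $n$. Changing $w$ to $-w$ exchanges the two ends of the spectrum, so it suffices to treat the smallest eigenvalue. The spectral matrices of [1,5,8–10] all arise from weight rules.

**Proposition 1.** *For every $\eta\in(0,1)$ there are $C,c>0$ with the following property. Let $a$ be standard Gaussian, let $Cn\le m\le e^{\sqrt n}$, and fix a weight rule. With probability at least $1-Ce^{-c\sqrt n}$, either the smallest eigenvalue of $M_w$ is multiple, or its eigenvector satisfies*
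$$\tan\theta\ge(1-\eta)\sqrt{2/\pi}\;n/m.$$

The proof is in Appendix B. It treats the eigenvalue equation as a weighted regression with a ridge term. If that term causes little shrinkage, the Gauss–Markov argument shows that inverse-square weights are best. Otherwise the shrinkage must come from substantial negative weights, and these create a larger error of their own.

### 3.4. Main Result

**Theorem 1 (Main result).** *There is an absolute constant $L_0$ such that, for each integer $L\ge L_0$ and each $\eta\in(0,1)$, there are $C,c>0$ depending only on $L$ and $\eta$ with the following property.*

*Fix a unit vector $x_0\in\mathbb R^n$, $n\ge2$. Take $m\ge Cn$ noiseless measurements (1), with the $a_i$ drawn independently from any isotropic log-concave distribution. Let $\theta$ be the angular error of Algorithm 1.*

**(a)** *With probability at least $1-Ce^{-cn}$, we have $\tan\theta\le Cn/m$.*

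**(b)** *With probability at least $1-Ce^{-n^{1/7}}$,*
$$(1-\eta)\frac{K_L}{\pi f_0}\,\frac nm\ \le\ \tan\theta\ \le\ (1+\eta)\frac{K_L}{\pi f_0}\,\frac nm, \tag{11}$$
*where $1\le K_L\le1+2/L$. For Gaussian vectors, $1/(\pi f_0)=\sqrt{2/\pi}$ and the probability is at least $1-Ce^{-cn}$.*

**(c)** *Suppose that the vectors are Gaussian and $m\le e^{\sqrt n}$. For each weight rule, with probability at least $1-Ce^{-c\sqrt n}$, every eigenvector of a simple extreme eigenvalue of $M_w$ has angular error $\theta_w$ satisfying*
$$\tan\theta_w\ge(1-\eta)\sqrt{2/\pi}\;n/m.$$

**Proof.** By Lemma 2, $t$ lies between $(1\pm\varepsilon)Ln/(2f_0m)$ with probability at least $1-Ce^{-cn}$. Since $f_0\ge c_0$, this is as small as required once $m/n$ is large. Lemmas 3 and 6 then give (a).

By Lemmas 4 and 5, $\big|\|G^{-1}E\|^2-\tau_L\big|\le17\varepsilon$ with the probability stated in (b). Choose $\varepsilon$ small in terms of $\eta$ and $\tau_L$. Lemma 6 then places $\tan\theta$ within a factor $1\pm\eta$ of
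$$\frac{L\sqrt{\tau_L}}{2f_0}\,\frac nm=\frac{K_L}{\pi f_0}\,\frac nm.$$
Together with (5), this proves (b). Part (c) is Proposition 1 applied to $w$ and to $-w$. ∎

## 4. Examples and Comparisons

The comparisons in this section are analytical; we report no simulations.

For Gaussian vectors and $n\ll T_1\ll m$, formula (45) of [1] simplifies the squared-error bound of the composite method to about $0.69\,(T_1/n)(n/m)^2$. With $T_1=Ln$, Theorem 1 gives the value $(2/\pi)K_L^2(n/m)^2$. The growing factor $L$ is thus replaced by a factor tending to one, and the requirement $T_1\gtrsim\sqrt m$ disappears.

For non-Gaussian vectors, the classical weights $b_i^2$ need not even be consistent. If $a$ is uniform on $[-\sqrt3,\sqrt3]^n$, then
$$\mathbb E\,b^2aa^{\mathrm T}=I+2x_0x_0^{\mathrm T}-\tfrac65\operatorname{diag}(x_{0,j}^2).$$
The signal $x_0=(2,1,0,\dots,0)/\sqrt5$ is not an eigenvector of this matrix. Theorem 1 applies to it without change.

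If $a$ is symmetric, Hensley's inequalities [18] give $1/\sqrt{12}\le f_0\le1/\sqrt2$. The constant $1/(\pi f_0)$ then lies between $0.45$ and $1.11$ for every signal. Table 1 shows the Gaussian value and the two extremes.

**Table 1.** The constant in (11) for three distributions.

| Measuring vectors | Signal | $1/(\pi f_0)$ |
|---|---|---|
| Independent Laplace entries | $e_1$ | $\sqrt2/\pi\approx0.450$ |
| Gaussian | any | $\sqrt{2/\pi}\approx0.798$ |
| Uniform on the cube | $e_1$ | $2\sqrt3/\pi\approx1.103$ |

## 5. Conclusions

At large oversampling, the leading error of Algorithm 1 depends on an isotropic log-concave distribution only through the number $f_0$. For Gaussian vectors and $m\le e^{\sqrt n}$, its constant approaches the optimum over all weight rules as $L$ grows. Our results concern a fixed real signal without noise. We have not computed the oversampling threshold $C$, and we have not proved optimality over all weights for non-Gaussian distributions.

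## Appendix A. Proof of Lemma 1

Marginals of log-concave laws, and their restrictions to convex sets, are log-concave. We use two further published facts.

- An isotropic log-concave density on $\mathbb R^2$ is at most $C_0$ everywhere, and at least $c_0$ on the centered disc of radius $1/9$ [19, Theorem 5.14].
- If $X$ is log-concave in dimension at most $n$ and $\|\operatorname{Cov}X\|\le K$, then $\operatorname{Var}F(X)\le C_0K\log n\;\mathbb E\|\nabla F(X)\|^2$ for locally Lipschitz $F$ [20]. Consequently [21], every 1-Lipschitz $F$ satisfies
$$\Pr(|F(X)-\mathbb EF(X)|>r)\le C_0\exp\big(-c_0r/\sqrt{K\log n}\big). \tag{A1}$$

**Decay.** Let $p$ be the unconditioned density of $(s,v^{\mathrm T}d)$, which is isotropic and log-concave. Suppose that $p(z)\ge p(0)/2$. Then $p\ge c_0/2$ on the convex hull of $z$ and the disc, and this hull has area at least $\|z\|/9$. Hence $\|z\|=O(1)$. Log-concavity along rays now gives
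$$p(z)\le C_0e^{-c_0\|z\|}. \tag{A2}$$

**Regularity.** For $k=0,1,2$, let $h_k(s)=\int y^kp(s,y)\,dy$. We claim that these functions are $O(1)$-Lipschitz on $[-1/72,1/72]$.

Take distinct $s,s'$ in this interval, and put $\beta=18|s-s'|\le1/2$ and $s''=s+(s'-s)/\beta$. Then $|s''|\le1/9$, and log-concavity gives
$$p(s',(1-\beta)y)\ge p(s,y)^{1-\beta}p(s'',0)^\beta\ge(c_0/C_0)^\beta p(s,y).$$
The functions $h_k^\pm(s)=\int_0^\infty y^kp(s,\pm y)\,dy$ are bounded, by (A2), and therefore satisfy
$$h_k^\pm(s')\ge(1-\beta)^{k+1}(c_0/C_0)^\beta h_k^\pm(s)\ge h_k^\pm(s)-O(\beta).$$
Exchanging $s$ and $s'$ proves the claim.

**Parts (1)–(3).** The function $h_0$ is the density of $s$, and it lies between two positive absolute constants on $[-1/72,1/72]$. With the Lipschitz bound, this gives (1).

The conditional density of $(u,v^{\mathrm T}d)$ is $t\,p(tu,y)/\Pr(|s|\le t)$, so (A2) gives (2). For (3),
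$$|\mathbb E\,\psi(u)v^{\mathrm T}d|=\frac{t}{\Pr(|s|\le t)}\left|\int_0^1\psi(u)\big(h_1(tu)-h_1(-tu)\big)\,du\right|=O(t).$$

**Part (4).** Let $\Sigma_t=\mathbb E[dd^{\mathrm T}\mid|s|\le t]$. Uniformly in unit $v$, we have $v^{\mathrm T}\Sigma_tv=h_2(0)/f_0+O(t)$. Thus $\|\Sigma_t\|=O(1)$, and $\|\Sigma_t-\Sigma_{t'}\|=O(t')$ for $t\le t'\le1/72$.

Without conditioning, $d^{\mathrm T}Qd$ has mean $\operatorname{tr}Q$ and, by [20], variance $O(n\log n)$. Cauchy–Schwarz gives
$$|\operatorname{tr}Q(\Sigma_{t'}-I)|=O\big(\sqrt{n\log n/t'}\big).$$
Take $t'=t$ if $t\ge n^{-1/3}$, and $t'=n^{-1/3}$ otherwise. In both cases,
$$|\operatorname{tr}Q(\Sigma_t-I)|=O\big(n^{2/3}\sqrt{\log n}\big). \tag{A3}$$

Under the conditional law, $d$ is log-concave with bounded covariance. The function $F=\|Q^{1/2}d\|$ is 1-Lipschitz, with $\mathbb EF^2=\operatorname{tr}Q\Sigma_t=O(n)$ and $\operatorname{Var}F=O(\log n)$. Applying (A1) with $r$ a small multiple of $\varepsilon\sqrt n$, and using (A3), proves (4).

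In the Gaussian case, $d$ is standard Gaussian and independent of $s$, so (7) gives the exponential bound. ∎

## Appendix B. Proof of Proposition 1

Write $a_i=(\sigma_ib_i,d_i)$. Given $b$, the signs $\sigma_i$ and the standard Gaussian vectors $d_i$ are all independent. Let $D$ have rows $d_i^{\mathrm T}$, and put $B=\operatorname{diag}(b)$ and $W=\operatorname{diag}(w)$. Define
$$G_w=D^{\mathrm T}WD,\qquad E_w=D^{\mathrm T}WB\sigma,\qquad G_*=D^{\mathrm T}B^{-2}D,\qquad \tau_*=\frac{2}{\pi\alpha^2}.$$
Fix a small $\varepsilon$ in terms of $\eta$, and let $k=\lceil\varepsilon n\rceil$.

We need one consequence of (7). If $NN^{\mathrm T}\succeq S\succeq0$ and $S\ne0$, then for $0<\delta<1$,
$$\Pr\big(\|N\sigma\|<(1-\delta)\sqrt{\operatorname{tr}S}\big)\le2\exp(-c_0\delta^2\operatorname{tr}S/\|S\|). \tag{B1}$$
Indeed, $U=S^{1/2}((NN^{\mathrm T})^{1/2})^+$ is a contraction with $(UN)(UN)^{\mathrm T}=S$, and (7) applies to $UN$.

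### B.1. Events That Do Not Involve the Signs

The following statements hold together with probability at least $1-Ce^{-c\sqrt n}$. The union bounds use $m\le e^{\sqrt n}$.

**The measurements.** Gaussian tail bounds and Chernoff's inequality give
$$\sum_ib_i^2\le2m,\qquad\max_ib_i^2\le4\sqrt n,\qquad\#\{i:b_i\le1/\alpha\}\le n. \tag{B2}$$

**The matrix $G_*$.** We have
$$\|G_*^{-1}\|\le C_0\tau_*/n,\qquad\operatorname{tr}G_*^{-1}\ge(1-4\varepsilon)\tau_*. \tag{B3}$$
Lemmas 2 and 3 with $L=L_0$ give the first bound, and also the same bound for each $G_{*,i}=G_*-b_i^{-2}d_id_i^{\mathrm T}$.

For the second, put $q_i=d_i^{\mathrm T}G_{*,i}^{-1}d_i$. As in Lemma 4, $q_i\le\operatorname{tr}G_*^{-1}+2\varepsilon\tau_*$ for all $i$, and $\sum_iq_i/(q_i+b_i^2)=n-1$. For $\tau=(1-\varepsilon)^2\tau_*$,
$$\mathbb E\sum_i\frac{\tau}{\tau+b_i^2}\le m\sqrt{\pi\tau/2}=(1-\varepsilon)n.$$
By Chernoff's inequality, this sum is below $n-1$ with probability at least $1-e^{-cn}$. Hence some $q_i$ exceeds $\tau$, which proves (B3).

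**Weighted sums.** For nonnegative numbers $\beta_i$ determined by $b$, with probability at least $1-e^{-n/2}$,
$$\Big\|\sum_i\beta_id_id_i^{\mathrm T}\Big\|\le2\sum_i\beta_i+8n\max_i\beta_i. \tag{B4}$$
This follows from the Chevet–Gordon bound $\mathbb E\|AD\|\le\|A\|_F+\sqrt n\|A\|$ [22] and Gaussian concentration. We use it for two sequences, specified in Section B.3.

**Negative weights.** Let $\gamma_1\le\dots\le\gamma_{n-1}$ be the eigenvalues of $G_w$, and let $P$ project onto its first $k$ eigenvectors. Let $P_i$ be the corresponding projection for $G_{w,i}=G_w-w_id_id_i^{\mathrm T}$, chosen independently of $d_i$. Then
$$\|Pd_i\|^2\ge\|P_id_i\|^2\ge k/2\qquad\text{whenever }w_i<0. \tag{B5}$$
The second inequality is a chi-squared tail bound. For the first, Ky Fan's minimum principle gives
$$\operatorname{tr}PG_w\le\operatorname{tr}P_iG_w,\qquad \operatorname{tr}P_iG_{w,i}\le\operatorname{tr}PG_{w,i}.$$
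Adding these yields $w_i\|Pd_i\|^2\le w_i\|P_id_i\|^2$.

Now fix $(b,D)$ satisfying these statements. Let $-\mu$ be the smallest eigenvalue of $M_w$, and suppose it is simple. If its eigenvector is orthogonal to $x_0$, there is nothing to prove. Otherwise write the eigenvector as $(1,v)$. Then
$$\tan\theta=\|v\|,\qquad(G_w+\mu I)v=-E_w,\qquad G_w+\mu I\succeq0. \tag{B6}$$
If $\mu\le0$ and $\gamma_{k+1}\le0$, then $M_w\succeq0$, and interlacing makes zero a multiple eigenvalue. So one of the next two cases occurs.

### B.2. The Case $\gamma_{k+1}>0$ and $\mu\le\varepsilon\gamma_{k+1}$

Put $\Pi=I-P$ and $N=G_w^+\Pi D^{\mathrm T}WB$. Neither depends on $\sigma$. For $j>k$ we have $0\le1+\mu/\gamma_j\le1+\varepsilon$, so (B6) gives $\|N\sigma\|\le(1+\varepsilon)\|v\|$.

Let $Z=B^{-1}D$. Then $NZ=\Pi$ and $Z^{\mathrm T}Z=G_*$. Since $ZG_*^{-1}Z^{\mathrm T}$ is an orthogonal projection,
$$NN^{\mathrm T}\succeq NZG_*^{-1}Z^{\mathrm T}N^{\mathrm T}=\Pi G_*^{-1}\Pi=:S.$$
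By (B3), $\|S\|\le C_0\tau_*/n$ and
$$\operatorname{tr}S\ge\operatorname{tr}G_*^{-1}-k\|G_*^{-1}\|\ge(1-O(\varepsilon))\tau_*.$$
Apply (B1) with $\delta=\varepsilon$. Outside a set of signs of probability $2e^{-cn}$, this case therefore implies
$$\|v\|\ge(1-O(\varepsilon))\sqrt{\tau_*}\ge(1-\eta)\sqrt{\tau_*}.$$

### B.3. The Case $\mu>0$ and $\gamma_{k+1}\le\mu/\varepsilon$

We show that $\|v\|>1/\alpha$, which exceeds $\sqrt{\tau_*}$. Suppose instead that $\|v\|\le1/\alpha$. Put
$$\omega_i=\max(-w_i,0),\qquad\bar\omega=\max_i\omega_i,\qquad H=\sum_i\omega_ib_i^2,\qquad A=4/\varepsilon^2.$$

If $w_i<0$, interlacing shows that the $k$th eigenvalue of $G_{w,i}$ is at most $\gamma_{k+1}$. Testing $G_w+\mu I\succeq0$ on the unit vector along $P_id_i$ gives
$$\omega_i\|P_id_i\|^2\le\gamma_{k+1}+\mu\le2\mu/\varepsilon.$$
By (B5), it follows that $n\bar\omega\le A\mu$.

By (B2), $\alpha^{-2}\sum_i\omega_i\le H+\alpha^{-2}n\bar\omega$. The Rayleigh identity and (B4) with $\beta=\omega$ then give
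$$\mu\le-\sum_iw_i(\sigma_ib_i+d_i^{\mathrm T}v)^2\le2H+2\alpha^{-2}\Big(2\sum_i\omega_i+8n\bar\omega\Big)\le6H+20A\alpha^{-2}\mu.$$
For $\alpha^2\ge40A$, we conclude that $\mu\le12H$. Hence
$$H>0,\qquad n\bar\omega\le12AH. \tag{B7}$$
Condition (B7) depends only on $b$. If it fails, we already have a contradiction, so assume it holds.

Let $j=\lfloor\sqrt n/(96A)\rfloor$. By (B2) and (B7), any $j$ terms of $H$ sum to at most $H/2$. Let $\ell$ be the $j$th largest of the numbers $\omega_ib_i$, and put $\zeta_i=\min(\omega_ib_i,\ell)$. Then $\sum_i\zeta_ib_i\ge H/2$, and so
$$\|\zeta\|^2\ge H^2/(8m),\qquad\|\zeta\|^2\ge j\ell^2.$$

Take $N=PD^{\mathrm T}WB$ and $S=\sum_i\zeta_i^2Pd_id_i^{\mathrm T}P$. Neither depends on $\sigma$, and $NN^{\mathrm T}\succeq S$. By (B5), and by (B4) with $\beta_i=\zeta_i^2$,
$$\operatorname{tr}S\ge k\|\zeta\|^2/2,\qquad\|S\|\le10(n/j)\|\zeta\|^2.$$
Thus $\operatorname{tr}S/\|S\|\ge c\sqrt n$. By (B1) with $\delta=1/2$, outside a set of signs of probability $2e^{-c\sqrt n}$,
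$$\|PE_w\|=\|N\sigma\|\ge\frac{\sqrt\varepsilon\,H}{8\sqrt\alpha}.$$
On the other hand, (B6) gives
$$\|PE_w\|\le\frac{2\mu}{\varepsilon}\|v\|\le\frac{24H}{\varepsilon\alpha}.$$
These bounds contradict each other when $\alpha>192^2\varepsilon^{-3}$. Adding the failure probabilities proves the proposition. ∎

## References

1. Luo, Q.; Lin, S.; Wang, H. A composite initialization method for phase retrieval. *Symmetry* **2021**, *13*, 2006.
2. Netrapalli, P.; Jain, P.; Sanghavi, S. Phase retrieval using alternating minimization. *IEEE Trans. Signal Process.* **2015**, *63*, 4814–4826.
3. Candès, E.J.; Li, X.; Soltanolkotabi, M. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Trans. Inf. Theory* **2015**, *61*, 1985–2007.
4. Chen, Y.; Candès, E.J. Solving random quadratic systems of equations is nearly as easy as solving linear systems. *Commun. Pure Appl. Math.* **2017**, *70*, 822–883.
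5. Chen, P.; Fannjiang, A.; Liu, G.-R. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.* **2017**, *38*, 854–868.
6. Wang, G.; Giannakis, G.B.; Eldar, Y.C. Solving systems of random quadratic equations via truncated amplitude flow. *IEEE Trans. Inf. Theory* **2018**, *64*, 773–794.
7. Wang, G.; Giannakis, G.B.; Saad, Y.; Chen, J. Phase retrieval via reweighted amplitude flow. *IEEE Trans. Signal Process.* **2018**, *66*, 2818–2833.
8. Lu, Y.M.; Li, G. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* **2020**, *9*, 507–541.
9. Mondelli, M.; Montanari, A. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **2019**, *19*, 703–773.
10. Luo, W.; Alghamdi, W.; Lu, Y.M. Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.* **2019**, *67*, 2347–2356.
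11. Maillard, A.; Krzakala, F.; Lu, Y.M.; Zdeborová, L. Construction of optimal spectral methods in phase retrieval. arXiv:2012.04524.
12. Duchi, J.C.; Ruan, F. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. *Inf. Inference* **2019**, *8*, 471–529.
13. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
14. Koltchinskii, V.; Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991–13008.
15. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
16. Pajor, A.; Pastur, L. On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **2009**, *195*, 11–29.
17. Burkholder, D.L. Sharp inequalities for martingales and stochastic integrals. *Astérisque* **1988**, *157–158*, 75–94.
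18. Hensley, D. Slicing convex bodies—bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.* **1980**, *79*, 619–625.
19. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
20. Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.* **2023**, Paper 4.
21. Gromov, M.; Milman, V.D. A topological application of the isoperimetric inequality. *Amer. J. Math.* **1983**, *105*, 843–854.
22. Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.* **1985**, *50*, 265–289.
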